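# NIL: Federated Langevin Sampling with Biased Compression and No Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased compressors such as Top-$k$ can make distributed gradient descent diverge, and error feedback is the standard repair. The ELF samplers of Karagulyan and Richtárik inherit this repair from optimization. We ask whether sampling needs it, and show that it does not: one can add the Langevin noise before compression instead of after. We characterize the compressors for which this scheme has the correct diffusion limit. Top-$k$ qualifies in both directions without rescaling, and every contractive compressor qualifies after symmetrization and a change of decoder. For Top-$k$ we prove a non-asymptotic $\chi^2$ bound under the Log-Sobolev inequality. For well-conditioned targets and Top-1, the communication bound falls from $\tilde O(d^5/\varepsilon)$ for bidirectional ELF to $\tilde O(d^2/\varepsilon)$ on the downlink and $\tilde O(d^2/(n\varepsilon))$ per client on the uplink.

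## 1 Introduction

In Bayesian federated learning, a server and $n$ clients wish to sample from

$$\pi(x)\propto e^{-F(x)},\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad x\in\mathbb R^d,$$

where only client $i$ can evaluate $\nabla F_i$. Communication is the main cost, so messages are compressed.

Karagulyan and Richtárik (2023) made biased compressors available for this problem through three error feedback Langevin algorithms: D-ELF, P-ELF and B-ELF. Their guarantees for Top-$k$ require more communication than sending everything uncompressed. This suggests a basic question: *does a sampler need error feedback at all?*

We answer it with the noise-inside Langevin algorithm (NIL), whose only state is the current iterate. Our results are:

- a necessary and sufficient condition on the compressors for the diffusion limit of NIL to preserve $\pi$ (Section 4.1);
- a non-asymptotic guarantee for Top-$k$, with a linear speedup in the number of messages and no heterogeneity in the leading term (Section 4.2);
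- communication bounds that improve on those of ELF by powers of $d$ (Section 4.3).

### 1.1 Langevin sampling

Langevin Monte-Carlo (LMC) iterates

$$x_{t+1}=x_t-\gamma\nabla F(x_t)+\sqrt{2\gamma}\,Z_t,\qquad Z_t\sim\mathcal N(0,I_d).$$

Multiplying the drift and the noise variance by the same factor changes only the speed of the underlying diffusion. A compressor may therefore lose most of the drift, provided that it loses the same fraction of the variance.

### 1.2 Error feedback and the position of the noise

Compressing gradients with Top-1 can cause exponential divergence in optimization (Beznosikov et al., 2020). Adding Langevin noise afterwards does not give a valid sampler. For example, take $n=1$, $d\ge2$, $F=\|x\|^2/2$ and $x_0\sim\pi$. One step then raises $\mathbb E\|x\|^2$ by $2\gamma(d-\mathbb E\|x_0\|_\infty^2)+O(\gamma^2)$, which is a first-order error. ELF avoids this by maintaining the estimators of EF21 (Richtárik et al., 2021) and EF21-P (Gruntkowska et al., 2023).

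Suppose instead that Top-1 is applied to the whole noisy increment. It keeps a fraction of about $2\log(d)/d$ of the noise variance. It also favors coordinates in which the noise and the drift agree in sign. We show that, to first order, this selection bias retains exactly the same fraction of the drift.

### 1.3 Related work

Federated Langevin methods with unbiased gradient compression were analyzed by Vono et al. (2022) and, under the Log-Sobolev inequality, by Sun et al. (2022). The latter mention compressing the Gaussian noise as a possible future direction. Hegazy et al. (2024) design quantizers whose error is Gaussian and can serve as Langevin noise. In optimization, Chen et al. (2020) add noise to reduce the bias of sign compression.

When the compressor is a random linear projection, the single-client version of NIL is random coordinate or subspace LMC (Ding et al., 2021; Maunu and Yao, 2024). There the selection does not depend on the input.

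The closest nonlinear schemes are the skew-symmetric discretization of Iguchi et al. (2024) and the lattice random walk of Duffield et al. (2025). Both encode the drift in specially designed sign probabilities. Mensch et al. (2026) use the lattice walk with stochastic gradients, and observe that clipping the full Langevin increment gives the wrong diffusion limit. Our criterion says which nonlinear maps give the right one.

Our proof uses the square-root balancing of Zanella (2020) and a two-scale argument in the spirit of Grunewald et al. (2009). Absorbing gradient moments into the dissipation follows an idea of Chewi et al. (2021).

### 1.4 Structure of the paper

Section 2 fixes the assumptions, Section 3 defines NIL, and Section 4 states the results. Section 5 outlines the analysis and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Problem setup

We write $\|\cdot\|$ for the Euclidean norm, $\Omega_r$ for the closed ball of radius $r$ about the origin, and $\operatorname{avg}_i$ for $\frac1n\sum_i$. The vector $v_J$ agrees with $v$ on $J\subset[d]$ and vanishes elsewhere. The symbols $c,C$ denote positive universal constants that may change between lines, and $\tilde O$ hides polylogarithmic factors. For $N\sim\mathcal N(0,1)$, let $\phi$ be its density and $\Psi(\sigma)=\mathbb P(|N|>\sigma)$.

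### 2.1 Mathematical framework

Throughout, every $\nabla F_i$ is $L$-Lipschitz. We measure error by

$$H_\pi(\nu)=\int\log\frac{d\nu}{d\pi}\,d\nu\ \le\ \chi^2(\nu\,|\,\pi)=\int\Big(\frac{d\nu}{d\pi}-1\Big)^2d\pi .$$

**Definition 1 (Log-Sobolev inequality).** The target satisfies LSI with constant $\mu$ if $\operatorname{Ent}_\pi(g^2)\le\frac2\mu\int\|\nabla g\|^2d\pi$ for all $g\in C^1_c$.

We use the following standard consequences (Ledoux, 2001). First, $\operatorname{Var}_\pi g\le\mu^{-1}\int\|\nabla g\|^2d\pi$, which forces $\mu\le L$. Second, every 1-Lipschitz $g$ satisfies

$$\pi(g>\mathbb E_\pi g+z)\le e^{-\mu z^2/2},\qquad z\ge0.\tag{1}$$

**Definition 2 (Contractive compressor).** A possibly random map $\mathcal Q$ belongs to $\mathbb B(\alpha)$ if $\mathbb E\|\mathcal Q(y)-y\|^2\le(1-\alpha)\|y\|^2$ for all $y$.

Top-$k$ keeps the $k$ entries of largest magnitude, breaking ties at random. It belongs to $\mathbb B(k/d)$.

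**Definition 3 (Calibration).** A compressor is *calibrated* for a random vector $Y$ if

$$\mathbb E[Y\mid\mathcal Q(Y)]=\mathcal Q(Y).$$

This is Lloyd's centroid condition, also called self-consistency (Tarpey and Flury, 1996). It reverses the conditioning in the definition of unbiasedness, $\mathbb E[\mathcal Q(Y)\mid Y]=Y$.

## 3 The NIL algorithm

Let $\mathcal Q^{\rm D}$ and $\mathcal Q^{\rm P}$ be the uplink and downlink compressors. Each call uses fresh randomness. Put

$$\theta_i(x)=-\sqrt{\gamma/2}\,\nabla F_i(x),\qquad \bar\theta=\operatorname{avg}_i\theta_i.$$

> **Algorithm 1 (NIL).** Input: a common point $x_0\sim\rho_0$, step-size $\gamma$, number $m$ of messages per round, number $K$ of rounds.
>
> For $t=0,\dots,K-1$:
> 1. Fresh indices $i_1,\dots,i_m$ are drawn, each uniform on $[n]$.
> 2. For each $a\le m$, client $i_a$ draws an independent $Z_a\sim\mathcal N(0,I_d)$ and sends $s_a=\mathcal Q^{\rm D}(Z_a+\theta_{i_a}(x_t))$.
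> 3. The server broadcasts $\Delta=\sqrt{2\gamma}\,\mathcal Q^{\rm P}(\sum_as_a)$.
> 4. Everyone sets $x_{t+1}=x_t+\Delta$.
>
> Return $x_K$.

Full participation corresponds to $m=n$ with the indices forming a random permutation. Without compression, that choice gives LMC with step-size $n\gamma$.

## 4 Convergence of the method

### 4.1 A unified analysis of the diffusion limit

Feed pure noise into the compressors and define

$$S=\mathcal Q^{\rm P}\Big(\sum_a\mathcal Q^{\rm D}(Z_a)\Big),\qquad A=\mathbb E\Big[S\sum_aZ_a^\top\Big],\qquad D=\mathbb E[SS^\top].$$

**Theorem 1.** *Assume $\mathbb ES=0$ and $\mathbb E\|S\|^6<\infty$. As $\gamma\to0$, the process $(x_{\lfloor t/\gamma\rfloor})_{t\ge0}$ converges weakly to the solution of*

$$dX_t=-A\nabla F(X_t)\,dt+\sqrt{2D}\,dB_t .$$

*This diffusion preserves $\pi$ for every target if and only if*

$$A+A^\top=2D.\tag{2}$$

Condition (2) is a fluctuation–dissipation relation. The theorem requires no continuity of the compressors and no similarity between the clients.

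**Proposition 1.** *Let $\mathcal Q^{\rm D}\in\mathbb B(\alpha_{\rm D})$ and $\mathcal Q^{\rm P}\in\mathbb B(\alpha_{\rm P})$.*

*(a) If both are Top-$k$ compressors, possibly with different $k$, then Theorem 1 applies with $A=D=\lambda I_d$ and $\lambda\ge m\alpha_{\rm D}\alpha_{\rm P}$.*

*(b) In general, the same holds after replacing each compressor by $y\mapsto U^\top\mathsf d(\mathcal Q(Uy))$. Here $U$ is a uniform signed permutation shared by sender and receiver, and the decoder $\mathsf d$ does not depend on the target.*

*(c) By contrast, a pair of unbiased compressors, used without rescaling, satisfies (2) only if $S=\sum_aZ_a$ almost surely.*

In cases (a) and (b), the limit is the Langevin diffusion run at speed $\lambda$.

### 4.2 Convergence analysis for Top-$k$

From now on, the indices are i.i.d. and $\mathcal Q^{\rm D}$ is Top-$k$, with $\alpha=k/d\le1/2$ and $m\alpha\le1$. The sum of the messages has at most $mk$ nonzero entries, and the server broadcasts it unchanged. Equivalently, $\mathcal Q^{\rm P}$ is Top-$mk$.

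Assume LSI with constant $\mu$, and $\rho_0\le e^M\pi$ with $M\ge1$. For instance, if $F$ is $\mu$-strongly convex with minimizer $0$, then $\mathcal N(0,I_d/L)\le(L/\mu)^{d/2}\pi$.

Fix an integer $\ell\ge1$, which will be logarithmic in the parameters, and let

$$r\ge\mathbb E_\pi\|x\|+2\sqrt{\frac{M+d+\ell}{\mu}},\qquad G=\max_i\|\nabla F_i(0)\|+Lr,$$

$$\Theta(x)^6=\operatorname{avg}_i\|\nabla F_i(x)\|_6^6,\qquad \Gamma^6=\frac1d\,\mathbb E_\pi\Theta^6 .$$

Both $G$ and $\Gamma$ are automatically finite.

Put $\sigma_-=\min\{\sigma\ge0:\Psi(\sigma)\le\ell\alpha\}$. We use three notions of typical behavior.

- A *message is regular* if its nonzero magnitudes lie in $[\sigma_-,3\sqrt\ell]$.
- A *round is regular* if all its messages are regular and no coordinate occurs in more than $\ell$ of them.
- A *run is accepted* if all its rounds are regular and all its iterates lie in $\Omega_r$.

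The server can check these conditions and restart a rejected run.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Put $h=\mu\gamma m\alpha/\ell^3$ and*

$$\tau=\ell^{11}\left[\frac{\gamma L^2d}{\mu}+\gamma^2k^2\Big(\frac{d\,\Gamma^6}{\mu}+\frac{L^2G^4}{\mu^2}\Big)\right]+Kde^{-\ell/4}.$$

*Suppose $K\ge1$, $\tau\le c$ and $Me^{-chK}\le1$. Then the run is accepted with probability at least $1-C\tau$, and the law $\rho_K$ of $x_K$ given acceptance satisfies*

$$H_\pi(\rho_K)\le\chi^2(\rho_K\,|\,\pi)\le C\big(Me^{-chK}+\tau\big).$$

### 4.3 Discussion on the communication complexity

Choose $\gamma$ to make the first part of $\tau$ a small multiple of $\varepsilon$, and take $K\asymp h^{-1}\log(CM/\varepsilon)$. With the smallest admissible $r$, this $K$ is polynomial in $\ell$. A logarithmic $\ell$ therefore controls the last part of $\tau$.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\Upsilon=\sqrt{d\,\Gamma^6/\mu^3}+LG^2/\mu^2$. NIL with restarts reaches $\chi^2(\rho_K|\pi)\le\varepsilon$ in an expected number of rounds*

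$$\tilde O\left(\frac1{m\alpha}\Big(\frac{L^2d}{\mu^2\varepsilon}+\frac{k\Upsilon}{\sqrt\varepsilon}\Big)\right).$$

*Without checks or restarts, the same number of rounds gives total variation error $O(\sqrt\varepsilon)$.*

Suppose that in each round a client may send $\alpha_{\rm D}d$ entries on average and the server may send $\alpha_{\rm P}d$. Taking $k=1$ and $m=d\min\{n\alpha_{\rm D},\alpha_{\rm P}\}$ gives

$$\tilde O\left(\Big(\frac1{n\alpha_{\rm D}}+\frac1{\alpha_{\rm P}}\Big)\Big(\frac{L^2d}{\mu^2\varepsilon}+\frac{\Upsilon}{\sqrt\varepsilon}\Big)\right)$$

rounds. The costs of the two directions add. When the budgets are equal, the compression factor is $\alpha_{\rm D}^{-1}$, compared with $\alpha_{\rm D}^{-4}$ in the B-ELF bound.

Table 1 treats $L,\mu,\Gamma$ as constants and takes $M$, $\mathbb E_\pi\|x\|^2$ and $\max_i\|\nabla F_i(0)\|^2$ to be $\tilde O(d)$. Then $\Upsilon=\tilde O(d)$.

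**Table 1.** Entries sent to guarantee $H_\pi\le\varepsilon$ under LSI, up to logarithms.

| Method | Average uplink per client | Downlink | Reference |
|---|---|---|---|
| LMC | $d^2/\varepsilon$ | $d^2/\varepsilon$ | Vempala and Wibisono (2019) |
| Langevin-MARINA, best tuning | $d^2/\varepsilon$ | $d^2/\varepsilon$ | Sun et al. (2022) |
| D-ELF, Top-1 | $d^3/\varepsilon$ | $d^4/\varepsilon$ | Karagulyan and Richtárik (2023) |
| B-ELF, Top-1 | $d^5/\varepsilon$ | $d^5/\varepsilon$ | Karagulyan and Richtárik (2023) |
| NIL, Top-1 | $d^2/(n\varepsilon)$ | $d^2/\varepsilon$ | Corollary 1 |

The comparison has limits. Our $L$ is the largest local smoothness constant, whereas ELF uses their quadratic mean. The term $k\Upsilon/\sqrt\varepsilon$ depends polynomially on heterogeneity and on $M$, and it dominates for large $k$. Under strong convexity, uncompressed LMC has a sharper Wasserstein guarantee (Pedrotti and Whalley, 2026), which we do not match. We make no optimality claim against samplers outside the LMC family.

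## 5 General scheme of the proofs

Theorem 1 follows from a Gaussian change of measure. For Theorem 2, the increments are sparse and non-Gaussian, so the Fokker–Planck interpolation used for ELF is unavailable. We instead show that NIL nearly satisfies detailed balance.

All remaining statements in this section assume $\tau\le c$. This makes $\ell$ larger than $4\log d$ and than any prescribed constant. Put

$$\delta=\gamma k\ell^3G^2,\qquad\bar\Delta^2=18\gamma\ell^2d.$$

The definitions and (1) give

$$G^2\ge\frac{4L^2(M+d+\ell)}\mu,\quad\delta^2\le\tau,\quad L\bar\Delta^2\le\delta,\quad\bar\Delta\le r,\quad\pi(\Omega_r^c)\le e^{-2(M+\ell)}.\tag{3}$$

In a regular round, $\|\Delta\|^2\le18\gamma\ell^2mk\le\bar\Delta^2$. Write $\sqrt\pi$ for the square root of the target density. For every $y$ and every $\|v\|\le2\bar\Delta$, smoothness gives

$$\sqrt\pi(y+v)=\sqrt\pi(y)\,e^{-\langle\nabla F(y),v\rangle/2+O(\delta)}.\tag{4}$$

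Let $p$ be the law of Top-$k(Z)$ for $Z\sim\mathcal N(0,I_d)$. Let $p_*$ be $p^{\otimes m}$ conditioned on a regular round.

**Lemma 1.** *For $x\in\Omega_{2r}$, the message of a uniformly random client has density $\exp(\langle\bar\theta(x),s\rangle+R_x(s))$ with respect to $p$. This density is at most $2$ on regular messages. For $x,x'\in\Omega_{2r}$ and every regular round $\mathbf s=(s_1,\dots,s_m)$:*

*(a) $\sum_a|R_x(s_a)|\le C\delta$.*

*(b) $\sum_a|R_x(s_a)-R_{x'}(s_a)|\le C\gamma k\ell^3GL\|x-x'\|$.*

*(c) $\mathbb E_p[(R_x(s)-R_x(-s))^2;\ s\text{ regular}]\le C\ell^6\alpha k^2\gamma^3\Theta(x)^6$.*

*(d) A round is irregular with probability at most $Cde^{-\ell/4}$, both at $x$ and under $p^{\otimes m}$.*

The remainder $R_x$ is of second order in the gradients, but its odd part is of third order. We absorb the even part into a reversible chain. This is what keeps heterogeneity out of the leading term.

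Write $x'=x+\Delta(\mathbf s)$. Set

$$\omega(x,\mathbf s)=\tfrac12\sum_a\big(R_x(s_a)+R_{x'}(-s_a)\big)$$

if $x,x'\in\Omega_{2r}$, and $\omega=0$ otherwise. Consider the probability measure

$$\hat\pi(dx)\hat P_x(d\mathbf s)=\mathcal Z^{-1}\sqrt\pi(x)\sqrt\pi(x')\,e^{\omega(x,\mathbf s)}\,dx\,p_*(d\mathbf s).\tag{5}$$

It is invariant under $(x,\mathbf s)\mapsto(x',-\mathbf s)$, so the kernel $\hat P$ is reversible for $\hat\pi$. Let $P_x$ be the true law of a round at $x$, conditioned on regularity. Both kernels act on functions through $x'$.

**Proposition 2.** *We have $\hat\pi/\pi=1+O(\delta+e^{-\ell})$ on $\Omega_{2r}$, and $\hat\pi(\Omega_r^c)\le Ce^{-M-\ell}$. For $x\in\Omega_r$, we have $P_x\le C\hat P_x$ and*

$$\mathsf e(x):=\chi^2(P_x|\hat P_x)\le C\ell^8m\alpha\gamma\left[\gamma L^2d+\gamma^2k^2\big(\Theta(x)^6+\mu G^4\big)\right].$$

The role of the Fisher information is played by

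$$\mathcal E(g)=\int\operatorname{Var}_{\hat P_x}\big(g(x')\big)\,\hat\pi(dx).$$

**Proposition 3.** *Let $g\ge0$ be bounded and supported in $\Omega_r$, with $\int g\,d\hat\pi\le1$. Put $X=\int g^2d\hat\pi$.*

*(a) If $X\le e^{M+3}$, then $X\log X\le C(\mathcal E(g)/h+e^{-\ell})$.*

*(b) $\int\Theta^6g^2d\hat\pi\le Cd\,\Gamma^6X+C\mu^{-1}L^2G^4\,(X+\mathcal E(g)/h)$.*

Finally, let $f_t\hat\pi$ be the sub-probability law of $x_t$ on the event that no check has failed up to time $t$.

**Lemma 2.** *Each $f_t$ is bounded and supported in $\Omega_r$, and*

$$\int f_{t+1}^2d\hat\pi+\tfrac12\mathcal E(f_{t+1})\le\int(1+2\mathsf e)f_t^2\,d\hat\pi .$$

Proposition 2 bounds the error in this recursion, and Proposition 3 turns its dissipation into a contraction.

## 6 Conclusion

Langevin noise can replace error feedback when it is placed inside the compressor. The property that makes this work is calibration, which Top-$k$ already has. The resulting sampler stores no gradient estimators and sends sparse vectors in both directions.

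### 6.1 Future work

For general contractive compressors, and for a lossy second compression at the server, we proved only the diffusion limit. Rates in those cases remain open. It would also be useful to weaken the dependence of the lower-order term on $k$, and to compare NIL with ELF experimentally.

## References

- Beznosikov, Horváth, Richtárik, Safaryan (2020). On biased compression for distributed learning. arXiv:2002.12410.
- Chen, Chen, Sun, Wu, Hong (2020). Distributed training with heterogeneous data: bridging median- and mean-based algorithms. NeurIPS.
- Chewi, Erdogdu, Li, Shen, Zhang (2021). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
- Ding, Li, Lu, Wright (2021). Random coordinate Langevin Monte Carlo. COLT.
- Duffield, Aifer, Melanson, Belateche, Coles (2025). Lattice random walk discretisations of stochastic differential equations. arXiv:2508.20883.
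- Ethier, Kurtz (1986). *Markov Processes: Characterization and Convergence.*
- Grunewald, Otto, Villani, Westdickenberg (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. Ann. IHP Probab. Stat.
- Gruntkowska, Tyurin, Richtárik (2023). EF21-P and friends. ICML.
- Hegazy, Leluc, Li, Dieuleveut (2024). Compression with exact error distribution for federated learning. AISTATS.
- Iguchi, Livingstone, Nüsken, Vasdekis, Zhang (2024). Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift. arXiv:2405.14373.
- Karagulyan, Richtárik (2023). ELF: Federated Langevin algorithms with primal, dual and bidirectional compression. arXiv:2303.04622.
- Ledoux (2001). *The Concentration of Measure Phenomenon.*
- Maunu, Yao (2024). Subspace Langevin Monte Carlo. arXiv:2412.13928.
- Mensch, Holdijk, Duffield, Aifer, Coles, Welling, Cheng (2026). Robust stochastic gradient posterior sampling with lattice based discretisation. arXiv:2602.15925.
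- Pedrotti, Whalley (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- Richtárik, Sokolov, Fatkhullin (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. NeurIPS.
- Stroock, Varadhan (1979). *Multidimensional Diffusion Processes.*
- Sun, Salim, Richtárik (2022). Federated learning with a sampling algorithm under isoperimetry. arXiv:2206.00920.
- Tarpey, Flury (1996). Self-consistency: a fundamental concept in statistics. Statistical Science.
- Vempala, Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS.
- Vono, Plassier, Durmus, Dieuleveut, Moulines (2022). QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. AISTATS.
- Zanella (2020). Informed proposals for local MCMC in discrete spaces. JASA.

## A Proofs of the propositions

We repeatedly use two variance inequalities. If probability measures satisfy $\nu\le C\nu'$, then $\operatorname{Var}_\nu\le C\operatorname{Var}_{\nu'}$. For a function $\varphi$ of independent variables, the Efron–Stein inequality states

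$$\operatorname{Var}\varphi\le\sum_j\mathbb E\operatorname{Var}_j\varphi\le\sum_j\mathbb E(\varphi-\varphi_j)^2,$$

where $\operatorname{Var}_j$ acts on the $j$-th variable and $\varphi_j$ is any function of the others.

### A.1 Proof of Proposition 1

Call $Y$ *symmetric* if its law is invariant under signed permutations. We first check that, in cases (a) and (b), a compressor applied to a symmetric $Y$ is calibrated, has symmetric output, and has mean squared error at most $(1-\alpha)\mathbb E\|Y\|^2$.

For Top-$k$, flipping the signs of the discarded entries preserves both the output and the law of $Y$. This gives calibration, and the other two properties are clear.

In case (b), take $\mathsf d(q)=\mathbb E[Y\mid\mathcal Q(Y)=q]$, where $Y$ is the input of that compressor under pure noise. The vector $UY$ has the law of $Y$ and is independent of $U$. Hence the output is symmetric and equals $\mathbb E[Y\mid U,\mathcal Q(UY)]$. It is therefore calibrated, and its error is no larger than that of $U^\top\mathcal Q(UY)$.

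Now let $V$ be the sum of the decoded uplink messages. Calibration and independence give $\mathbb E[\sum_aZ_a\mid V]=V$ and $\mathbb E[V\mid S]=S$. Thus

$$A=\mathbb E[SV^\top]=D.$$

These identities also give $\mathbb ES=0$ and, by Jensen's inequality, all moments of $S$. Symmetry gives $D=\lambda I_d$. By Pythagoras, a calibrated compressor with the above error retains at least a fraction $\alpha$ of the second moment. So $\lambda d\ge\alpha_{\rm P}\mathbb E\|V\|^2\ge\alpha_{\rm P}\alpha_{\rm D}md$.

In case (c), $\mathbb E[S\mid Z_1,\dots,Z_m]=\sum_aZ_a$. Hence $A=mI_d$ and $D=mI_d+\operatorname{Cov}(S-\sum_aZ_a)$. ∎

### A.2 Proof of Proposition 2

We need a variance bound for one message.

**Lemma 3.** *If $\nabla\varphi$ is $L'$-Lipschitz, then $\operatorname{Var}_p\varphi\le C(\alpha\ell\|\nabla\varphi(0)\|^2+k\ell^2L'^2)$.*

**The invariant law.** Lemma 1(a) gives $|\omega|\le C\delta$. Since $-\langle\nabla F(x),\Delta\rangle/2=\langle\bar\theta(x),\sum_as_a\rangle$, equation (4) yields

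$$\mathcal Z\hat\pi(x)/\pi(x)=e^{O(\delta)}\,\mathbb E_{p_*}e^{\langle\bar\theta(x),\sum_as_a\rangle}.$$

Under $p_*$, the signs of all entries are independent and uniform given the magnitudes. The expectation therefore lies in $[1,\exp(9\ell^2\|\bar\theta\|^2/2)]$. On $\Omega_{2r}$ we have $\|\nabla F_i\|\le2G$, so the whole expression is $e^{O(\delta)}$.

By Cauchy–Schwarz in (5),

$$\mathcal Z\hat\pi(\Omega_r^c)\le C\pi(\Omega_r^c)^{1/2}\le Ce^{-M-\ell}.$$

Thus $\mathcal Z=1+O(\delta+e^{-\ell})$, and both claims about $\hat\pi$ follow.

**The kernels.** Fix $x\in\Omega_r$, so that $x'\in\Omega_{2r}$. Put $\mathcal B(\Delta)=F(x+\Delta)-F(x)-\langle\nabla F(x),\Delta\rangle$. By Lemma 1 and (5), $dP_x/d\hat P_x\propto e^{T/2}$, where

$$T=\mathcal B(\Delta)+\sum_a\big(R_x(s_a)-R_x(-s_a)\big)+\sum_a\big(R_x(-s_a)-R_{x'}(-s_a)\big).$$

Call the three terms $T_1,T_2,T_3$. Since $|T|\le C\delta$, the two kernels are comparable and $\mathsf e(x)\le C\operatorname{Var}_{P_x}T$.

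Let $P'_x$ be the product law in which each message is separately conditioned to be regular. By Lemma 1, $P_x\le2P'_x$ and each factor of $P'_x$ is at most $4p$.

For $T_1$, let $\Delta^{(a)}=\Delta-\sqrt{2\gamma}s_a$. Under $P'_x$, the number $m_j$ of messages containing coordinate $j$ is binomial with mean at most $4m\alpha\le4$. Hence

$$\mathbb E\|\Delta^{(a)}\|^2\le18\gamma\ell\sum_j\mathbb Em_j^2\le C\gamma\ell d.$$

Apply Efron–Stein over the messages, and then Lemma 3 to $\varphi(s)=\mathcal B(\Delta^{(a)}+\sqrt{2\gamma}s)$. Here $L'=2\gamma L$ and $\|\nabla\varphi(0)\|^2\le2\gamma L^2\|\Delta^{(a)}\|^2$. We obtain

$$\operatorname{Var}_{P_x}T_1\le C\ell^2mk\gamma^2L^2.$$

For $T_2$, independence under $P'_x$ and Lemma 1(c) give

$$\operatorname{Var}_{P_x}T_2\le C\ell^6m\alpha k^2\gamma^3\Theta(x)^6.$$

For $T_3$, Lemma 1(b) and $\|\Delta\|^2\le18\gamma\ell^2mk$ give

$$T_3^2\le C\ell^8mk^3\gamma^3G^2L^2.$$

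Add these bounds, using $k=\alpha d$ and $L^2d\le\mu G^2$. ∎

### A.3 Proof of Proposition 3

The magnitudes in a message contain a small smooth noise, which connects $\mathcal E$ with LSI. Let

$$\psi(z)=\tfrac{15}{16}(1-z^2)_+^2,\qquad\beta=\frac1{6\sqrt\ell},\qquad b=\sqrt{2\gamma}\,\beta .$$

Let $u\in\mathbb R^d$ have i.i.d. coordinates with density $b^{-1}\psi(\cdot/b)$. Then $\|u\|\le\bar\Delta$. By (3), $b^2G^2\le1$ and $b^2\mu(M+3)\le1$.

**Lemma 4.** *Under $p_*$, the increment $\Delta$ has the law of $\Delta_0+u_\Lambda$, where $u$ is independent of the pair $(\Delta_0,\Lambda)$. Moreover, $\|\Delta_0\|\le\bar\Delta$, the pairs $(\pm\Delta_0,\Lambda)$ have the same law, and $\mathbb P(j\in\Lambda)\ge q:=cm\alpha\ell^{-3/2}$ for all $j$.*

**Step 1: from sparse moves to a full cube.** For $J\subset[d]$, define

$$\mathcal V_J(y)=\inf_{z\in\mathbb R}\mathbb E_u\big[\sqrt\pi(y+u_J)\,(g(y+u_J)-z)^2\big].$$

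Write the variance in $\mathcal E$ as an infimum over constants, and allow the constant to depend on $(\Delta_0,\Lambda)$. Then (5) gives

$$\mathcal E(g)\ge c\,\mathbb E\int\sqrt\pi(y-\Delta_0)\,\mathcal V_\Lambda(y)\,dy\ge c\,\mathbb E\int\sqrt\pi(y)\,\mathcal V_\Lambda(y)\,dy.\tag{6}$$

The second inequality uses (4) and the symmetry of $\Delta_0$.

Let $\nu_y$ be the law of $u$ tilted by $e^{-\langle\nabla F(y),u\rangle/2}$. It is a product measure. In the orthogonal Hoeffding decomposition $\varphi=\sum_J\varphi^J$ under $\nu_y$,

$$\mathbb E_{\nu_y}\operatorname{Var}_{\nu_y}(\varphi\mid u_{\Lambda^c})=\sum_{J\cap\Lambda\ne\emptyset}\|\varphi^J\|_{L^2(\nu_y)}^2.$$

Every nonempty $J$ meets $\Lambda$ with probability at least $q$. The average over $\Lambda$ is therefore at least $q\operatorname{Var}_{\nu_y}\varphi$.

Take $\varphi=g(y+\cdot)$. Both sides are infima of weighted squared errors, so (4) lets us replace the exponential weight by $\sqrt\pi(y+u)$. This gives

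$$q\,\mathcal V_{[d]}(y)\le C\,\mathbb E\,\mathcal V_\Lambda(y+u_{\Lambda^c}).$$

Multiply by $\sqrt\pi(y)$, integrate, and substitute $w=y+u_{\Lambda^c}$. The function $\mathcal V_\Lambda$ vanishes outside $\Omega_{2r}$. Inside that ball, (4) and Hoeffding's lemma give

$$\mathbb E_u\sqrt\pi(w-u_{\Lambda^c})\le Ce^{b^2G^2/2}\sqrt\pi(w)\le C\sqrt\pi(w).$$

With (6), we conclude that $q\int\sqrt\pi\,\mathcal V_{[d]}\le C\mathcal E(g)$.

Let $\mathsf N_y$ be the law of $y+u$ tilted by $\sqrt\pi$. We have $\mathbb E\sqrt\pi(y+u)\ge c\sqrt\pi(y)$ and $q\mu b^2\ge ch$. Hence

$$\mathcal D:=\int\operatorname{Var}_{\mathsf N_y}(g)\,\pi(dy)\le C\mu b^2\,\mathcal E(g)/h.\tag{7}$$

**Step 2: smoothing.** The function $\bar g(y)=\int g\,d\mathsf N_y$ is $C^1$ and supported in $\Omega_{2r}$. Differentiating the kernel gives

$$\nabla\bar g(y)=-\operatorname{Cov}_{\mathsf N_y}(g,\zeta),\qquad\zeta_j=b^{-1}(\psi'/\psi)(u_j/b).$$

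By (4), the law of $u$ under $\mathsf N_y$ is at most $C\nu_y$. For $y\in\Omega_{2r}$, each factor of $\nu_y$ is at most $C$ times its untilted law. Since $\int\psi'^2/\psi=10$, independence under $\nu_y$ gives $\operatorname{Var}_{\mathsf N_y}\langle v,\zeta\rangle\le Cb^{-2}$ for every unit vector $v$.

Consequently $\|\nabla\bar g(y)\|^2\le Cb^{-2}\operatorname{Var}_{\mathsf N_y}g$. By (7), LSI and the Poincaré inequality,

$$\operatorname{Ent}_\pi(\bar g^2)+\operatorname{Var}_\pi\bar g\le C\mathcal E(g)/h.\tag{8}$$

Draw $y\sim\pi$ and then $x\sim\mathsf N_y$. With $u'$ an independent copy of $u$, the density of $x$ is

$$\mathbb E_u\frac{\pi(x-u)\sqrt\pi(x)}{\mathbb E_{u'}\sqrt\pi(x-u+u')}=\pi(x)e^{O(\delta)}\frac{\mathbb Ee^{\langle\nabla F(x),u\rangle/2}}{\mathbb Ee^{-\langle\nabla F(x),u'\rangle/2}}=\pi(x)e^{O(\delta)}.$$

It is thus within a factor $2$ of $\pi$ everywhere, as is $\hat\pi$ on $\Omega_r$. Put $\bar X=\int\bar g^2d\pi$ and $z_0=\int\bar g\,d\pi$. Then

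$$z_0\le4,\quad\bar X\le4X,\quad X\le4(\mathcal D+\bar X),\quad\int(g-z_0)^2d\pi\le2(\mathcal D+\operatorname{Var}_\pi\bar g).\tag{9}$$

**Step 3: part (a).** By (7)–(9),

$$X-1\le\operatorname{Var}_{\hat\pi}g\le2\int(g-z_0)^2d\pi+16\,\hat\pi(\Omega_r^c)\le C(\mathcal E(g)/h+e^{-\ell}).$$

This proves (a) for $X\le e^{10}$. For larger $X$, (9) leaves two cases.

- If $\mathcal D\ge X/8$, then $X\log X\le8(M+3)\mathcal D$, and (7) concludes.
- If $\bar X\ge X/8$, Jensen's inequality gives $\operatorname{Ent}_\pi(\bar g^2)\ge\bar X\log(\bar X/z_0^2)\ge\frac1{16}X\log X$, and (8) concludes.

**Step 4: part (b).** The function $\Theta$ is $L$-Lipschitz and is at most $G$ on $\Omega_r$. Put $\Xi=\min\{(\Theta-\mathbb E_\pi\Theta)_+,G\}$. On $\Omega_r$,

$$\Theta^6\le32d\,\Gamma^6+32G^4\Xi^2.$$

By (1), $\mathbb E_\pi e^{\mu\Xi^2/(4L^2)}\le2$. The variational formula for entropy therefore gives

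$$\int\Xi^2\bar g^2d\pi\le\frac{4L^2}\mu\big(\operatorname{Ent}_\pi(\bar g^2)+\bar X\big).$$

For the pair $(y,x)$ of Step 2,

$$\Xi(x)^2g(x)^2\le2G^2(g(x)-\bar g(y))^2+4\big(\Xi(y)^2+L^2\bar\Delta^2\big)\bar g(y)^2.$$

Take expectations and use (7)–(9), together with $b^2G^2\le1$, $L\bar\Delta^2\le1$ and $\mu\le L$. This yields $\int\Xi^2g^2d\hat\pi\le C\mu^{-1}L^2(X+\mathcal E(g)/h)$, which proves (b). ∎

## B Proofs of the main theorems

### B.1 Proof of Theorem 1

Given the indices, the inputs $Z_a+\theta_{i_a}(x)$ have likelihood ratio

$$\exp\sum_a\Big(\langle\theta_{i_a},Z_a\rangle-\tfrac12\|\theta_{i_a}\|^2\Big)=1+\sum_a\langle\theta_{i_a},Z_a\rangle+O_{L^2}(\gamma)$$

with respect to pure noise, locally uniformly in $x$. Apply Cauchy–Schwarz and average over the indices to get

$$\mathbb E\Delta=-\gamma A\nabla F(x)+O(\gamma^{3/2}),\quad\mathbb E\Delta\Delta^\top=2\gamma D+O(\gamma^{3/2}),\quad\mathbb E\|\Delta\|^3=O(\gamma^{3/2}).$$

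A chain converges weakly to a well-posed diffusion when its rescaled drift and covariance converge locally uniformly and its large jumps are negligible (Stroock and Varadhan, 1979, Theorem 11.2.3). The three estimates verify these conditions, and the limiting coefficients are Lipschitz.

Let $\mathcal L$ be the limiting generator. For $\varphi\in C_c^\infty$, integration by parts gives

$$\int\mathcal L\varphi\,d\pi=\int\operatorname{tr}\big((D-A)\nabla^2\varphi\big)\,d\pi.$$

Under (2), the matrix $D-A$ is antisymmetric, so the integral vanishes. For a well-posed martingale problem this implies invariance (Ethier and Kurtz, 1986, Theorem 4.9.17).

Conversely, take $F=\|x\|^2/2$ and $X_0\sim\pi$. The derivative of $\mathbb E[X_tX_t^\top]$ at zero is $2D-A-A^\top$, so invariance forces (2). ∎

### B.2 Proof of Theorem 2

Write $X_t=\int f_t^2d\hat\pi$ and $\mathcal E_t=\mathcal E(f_t)\le X_t$. Propositions 2 and 3(b) give

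$$2\int\mathsf ef_t^2d\hat\pi\le Ch\tau(X_t+\mathcal E_t/h)\le Ch\tau X_t+\tfrac14\mathcal E_t .$$

By Lemma 2, the Lyapunov function $Y_t=X_t+\mathcal E_t/4$ satisfies

$$Y_{t+1}+\tfrac14\mathcal E_{t+1}\le(1+Ch\tau)Y_t.\tag{10}$$

Put $z_t=\log\max\{Y_t,1\}$. Since $f_0\le2e^M$, we have $z_0\le M+1$.

Suppose inductively that $z_t\le M+2$. Then (10) gives $z_{t+1}\le M+3$. By convexity,

$$Y_{t+1}\log Y_{t+1}\le X_{t+1}\log X_{t+1}+\tfrac14(M+4)\mathcal E_{t+1}.$$

By (3), $h(M+4)\le1$. Proposition 3(a) therefore gives $hY_{t+1}z_{t+1}\le C(\mathcal E_{t+1}+he^{-\ell})$. Inserting this into (10),

$$e^{z_{t+1}}(1+chz_{t+1})\le(1+Ch\tau)e^{z_t}.$$

This also holds trivially when $z_{t+1}=0$. Since $hz_{t+1}\le1$, taking logarithms gives $(1+ch)z_{t+1}\le z_t+Ch\tau$. Hence

$$z_{t+1}\le(M+1)e^{-ch(t+1)}+C\tau\le M+2,\tag{11}$$

which closes the induction.

Next we bound the rejection probability. Initially, $\rho_0(\Omega_r^c)\le e^{-2\ell}$. Each round is irregular with probability at most $Cde^{-\ell/4}$. The probability of surviving to time $t$ and then leaving $\Omega_r$ in a regular round is at most

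$$C\int f_t\,\hat P\mathbf 1_{\Omega_r^c}\,d\hat\pi\le C\sqrt{X_t\,\hat\pi(\Omega_r^c)}\le Ce^{-\ell/2}.$$

Summing over the rounds gives $\int f_K\,d\hat\pi\ge1-C\tau$.

Let $f=f_K/\int f_K\,d\hat\pi$, so that $\rho_K=f\hat\pi$. By (11) and $Me^{-chK}\le1$,

$$\int(f-1)^2d\hat\pi\le C(Me^{-chK}+\tau).$$

Finally, Proposition 2 gives

$$\chi^2(\rho_K|\pi)\le C\int(f-1)^2d\hat\pi+C(\delta+e^{-\ell})^2+\pi(\Omega_r^c).$$

The last two terms are $O(\tau)$ by (3). ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

Let $s$ have support $J$ and smallest nonzero magnitude $\sigma$. The density of Top-$k(Z+\theta)$ at $s$ is

$$\prod_{j\in J}\phi(s_j-\theta_j)\prod_{j\notin J}\mathbb P(|N+\theta_j|<\sigma).$$

Its ratio to $p$ is $e^{\langle\theta,s\rangle-W(\theta,s)}$, where

$$W(\theta,s)=\tfrac12\|\theta_J\|^2+\sum_{j\notin J}w(\theta_j),\qquad w(z)=-\log\frac{\mathbb P(|N+z|<\sigma)}{\mathbb P(|N|<\sigma)}.$$

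The function $W$ is even in $s$. Differentiation gives

$$w'(z)=\frac{2\phi(\sigma)\sinh(\sigma z)}{\mathbb E[\cosh(zN);\,|N|<\sigma]}.$$

For $|\sigma z|\le1$, it follows that

$$0\le\frac{w'(z)}z\le\frac{C\sigma\phi(\sigma)}{1-\Psi(\sigma)}\le C(1+\sigma^2)\Psi(\sigma).$$

The last step is immediate for $\sigma\le1$, and follows from the Mills ratio bound for $\sigma>1$. For a regular message, the right side is at most $C\ell^2\alpha$.

On $\Omega_{2r}$ we have $\|\theta_i\|\le\sqrt{2\gamma}G$, so the condition $|\sigma z|\le1$ holds for every coordinate. Define $|v|_s^2=\|v_J\|^2+\alpha\|v\|^2$. For regular $s$ and $\|\theta\|\le\sqrt{2\gamma}G$,

$$|\langle v,s\rangle|\le3\sqrt{k\ell}\,|v|_s,\quad0\le W\le C\ell^2|\theta|_s^2,\quad|\langle\nabla_\theta W,v\rangle|\le C\ell^2|\theta|_s|v|_s.\tag{12}$$

In a regular round, $m\alpha\le1$ also gives

$$\sum_a|v|_{s_a}^2\le2\ell\|v\|^2.\tag{13}$$

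Put $\xi_i=\langle\theta_i-\bar\theta,s\rangle$ and $W_i=W(\theta_i,s)$. Then

$$R_x(s)=\log\operatorname{avg}_ie^{\xi_i-W_i},\qquad\operatorname{avg}_i\xi_i=0.$$

By (12), the quantities $\langle\theta_i,s\rangle^2$, $\xi_i^2$ and $W_i$ are $O(\delta)$. In particular, the density is at most $2$.

**(a)** Taylor expansion gives

$$|R_x(s)|\le C\operatorname{avg}_i(\xi_i^2+W_i)\le Ck\ell^2\operatorname{avg}_i|\theta_i|_s^2.$$

Sum over the messages using (13).

**(b)** Interpolate each $\theta_i$ linearly in the direction $v_i=\theta_i(x')-\theta_i(x)$, and denote derivatives by dots. Since $\operatorname{avg}_i\dot\xi_i=0$,

$$|\dot R|\le C\operatorname{avg}_i\big((|\xi_i|+W_i)|\dot\xi_i|+|\dot W_i|\big)\le Ck\ell^2\big(\operatorname{avg}_i|\theta_i|_s^2\big)^{1/2}\big(\operatorname{avg}_i|v_i|_s^2\big)^{1/2}.$$

Sum over the messages, apply Cauchy–Schwarz and (13), and use $\|v_i\|\le\sqrt{\gamma/2}\,L\|x-x'\|$.

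**(c)** We have

$$e^{R_x(s)}-e^{R_x(-s)}=2\operatorname{avg}_i\big(e^{-W_i}\sinh\xi_i-\xi_i\big).$$

Each summand is $O(|\xi_i|^3+|\xi_i|W_i)$. Therefore

$$(R_x(s)-R_x(-s))^2\le C\operatorname{avg}_i\big(\langle\theta_i,s\rangle^6+W_i^3\big).$$

Average over the independent signs of $s$. By Khintchine's inequality and (12), the result is at most $C\ell^6\operatorname{avg}_i|\theta_i|_s^6$. The set $J$ is uniform under $p$, so Hölder's inequality gives

$$\mathbb E_p|\theta|_s^6\le4\big(k^2\,\mathbb E\|\theta_J\|_6^6+\alpha^3d^2\|\theta\|_6^6\big)=8k^2\alpha\|\theta\|_6^6.$$

It remains to note that $\operatorname{avg}_i\|\theta_i\|_6^6=(\gamma/2)^3\Theta^6$.

**(d)** Fix the client. Since $\|\theta_i\|_\infty\le1$, some magnitude exceeds $3\sqrt\ell$ with probability at most $2de^{-2\ell}\le2e^{-\ell}$.

If $\sigma_->0$, the number of magnitudes above $\sigma_-$ stochastically dominates a binomial variable with mean $\ell k$. By Chernoff's bound, it is less than $k$ with probability at most $e^{-\ell/4}$.

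A message from a random client is regular and contains a given coordinate with probability at most $2\alpha$. So at least $\ell$ messages do this with probability at most $2^\ell/\ell!\le e^{-\ell}$.

Take a union bound over the $m\le d$ messages and the $d$ coordinates. The same argument applies when all $\theta_i=0$. ∎

### C.2 Proof of Lemma 2

The support claim holds by definition. Boundedness follows inductively from $P_x\le C\hat P_x$ and the invariance of $\hat\pi$.

Put $g=f_{t+1}$ and $V(x)=\operatorname{Var}_{\hat P_x}g(x')$. Rejection only removes mass, so

$$\int g^2d\hat\pi\le\int f_t\,Pg\,d\hat\pi.$$

By Cauchy–Schwarz, $Pg\le\hat Pg+\sqrt{\mathsf eV}$. Young's inequality then gives

$$f_t\,Pg\le\tfrac12f_t^2+\tfrac12(\hat Pg)^2+\mathsf ef_t^2+\tfrac14V.$$

Integrate, use $\int(\hat Pg)^2d\hat\pi=\int g^2d\hat\pi-\mathcal E(g)$, and rearrange. ∎

### C.3 Proof of Lemma 3

Let $s=\text{Top-}k(Z)$, with support $J$. By symmetry, the linear part of $\varphi$ has variance

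$$\|\nabla\varphi(0)\|^2\,\mathbb E\|s\|^2/d\le C\alpha\ell\|\nabla\varphi(0)\|^2.$$

We may thus assume $\nabla\varphi(0)=0$. Then $\|\nabla\varphi(s)\|^2\le kL'^2\|s\|_\infty^2$.

Let $s^j$ be the output when $Z_j$ is replaced by zero. If $j\notin J$, then $s^j=s$. Otherwise, coordinate $j$ is dropped and the coordinate $j_*$ of the $(k+1)$-th largest magnitude is added. In that case

$$|\varphi(s)-\varphi(s^j)|\le\|s\|_\infty\big(|\partial_j\varphi(s)|+|\partial_{j_*}\varphi(s)|\big)+L'\|s\|_\infty^2.$$

Given $s$, the index $j_*$ is uniform over $d-k\ge k$ coordinates. Hence $k\,\mathbb E[|\partial_{j_*}\varphi(s)|^2\mid s]\le\|\nabla\varphi(s)\|^2$. Efron–Stein now gives

$$\operatorname{Var}_p\varphi\le CkL'^2\,\mathbb E\|Z\|_\infty^4\le Ck\ell^2L'^2.\qquad∎$$

### C.4 Proof of Lemma 4

For each message, also record the $(k+1)$-th largest magnitude of its Gaussian input. Let $\sigma_a$ be the larger of this value and $\sigma_-$. Under $p_*$, condition on the recorded values, the supports and the signs. The nonzero magnitudes are then independent, and those of message $a$ have density proportional to $\phi$ on $[\sigma_a,3\sqrt\ell]$.

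Call message $a$ *good* if $\sigma_a\le2\sqrt\ell$. Since $\Psi(2\sqrt\ell)\le e^{-2\ell}\le1/d$, we have $\sigma_-\le2\sqrt\ell$. A message is therefore good with probability at least $1-2de^{-2\ell}\ge1/2$.

For a good message, the density of a magnitude on $[\sigma_a,\sigma_a+2\beta]$ is at least

$$\frac{\phi(\sigma_a+2\beta)}{\int_{\sigma_a}^\infty\phi}\ge\frac1{2e}>\frac16 .$$

We can thus generate each of its magnitudes independently as a mixture. With probability $\beta/6$ the entry is *marked*, and its magnitude is $\sigma_a+\beta+\beta\upsilon$ with $\upsilon\sim\psi$. Otherwise the magnitude is drawn from the residual law.

Let $\Lambda$ be the set of coordinates that carry a marked entry. For $j\in\Lambda$, take the first such entry and let $u_j$ be its sign times $b\upsilon$. Draw the other coordinates of $u$ independently. Since $\psi$ is even, $u$ has the required law and is independent of all the remaining variables.

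Let $\Delta_0$ be the increment obtained by setting the chosen variables $\upsilon$ to zero. It comes from a regular round, so $\|\Delta_0\|\le\bar\Delta$. Flipping all signs shows that $(\pm\Delta_0,\Lambda)$ have the same law.

The expected number of marked entries is at least $mk\beta/12$, and each coordinate carries at most $\ell$ of them. By exchangeability of the coordinates, $\mathbb P(j\in\Lambda)\ge m\alpha\beta/(12\ell)$. ∎
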